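\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf Partial Observability and the Empirical Gramian across Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unobservability index of a PDE when shocks pass over point sensors whose records are measured in $L^2$. The space for estimation has dimension $s$, and there are $m$ crossings, $1\le m<s$, whose arrival times have independent gradients. The output is assumed to have a layer structure, which we verify for Burgers' equation at almost every sensor location. The index then has a limit, possibly infinite, as the perturbation size $\rho$ and the viscosity $\kappa\ge0$ tend to zero at any relative rate. If the least observable direction is unique, the empirical Gramian in almost every basis gives this limit if and only if $\rho=o(\kappa^{5/4})$. It can report an index tending to zero for an unobservable system. An ensemble of $n\gg\rho^{-(1-1/s)}$ runs on the sphere of radius $\rho$ restores consistency at all relative rates. For $\kappa=0$ and a unique least observable direction, this number is optimal among ensembles that work in every orientation.
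\end{abstract}

\section{Introduction}
The unobservability index measures how far an initial state can move inside a space for estimation without a noticeable change of the output. Kang, Xu and Giraldo \cite{kxg} defined it for PDEs and proved that it is consistent under well-posed discretizations. In computations the index is replaced by a first order approximation, obtained from an empirical Gramian \cite{lall,krener}. The two nonlinear examples in \cite{kxg} are Burgers' equation and the shallow water equations, both with point sensors. Both equations form steep fronts. This suggests a question: when a front passes a sensor, does the empirical Gramian still approximate the index?

For a fixed smooth system the approximation is justified by letting the perturbation size $\rho$ tend to zero. The closest quantitative result that we know is due to Powel and Morgansen \cite[Theorem 2]{powel}. They bound the error of the Gramian using suprema of the first and third derivatives of the output. In a layer of width $\kappa$ these have orders $\kappa^{-1}$ and $\kappa^{-3}$, and their bound is small only if $\rho\ll\kappa^2$. It does not apply to jumps. For inviscid equations, it is known that the first variation of a solution consists of a regular part and of shock displacements \cite{bressan,ulbrich}. This has been used in data assimilation \cite{bardos}, and we use the same splitting. The appearance of Brownian motion in the estimation of a discontinuous signal is classical in statistics \cite{ibragimov}.

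We answer the question for the layered outputs of Definition \ref{deflayer}, assuming that the arrival times have independent gradients and are fewer than the dimension $s$ of the space for estimation.
\begin{itemize}
\item The index has a single limit as $(\rho,\kappa)\to(0,0)$. It is determined by the perturbations that do not move the arrival times (Theorem \ref{thindex}).
\item The empirical Gramian gives this limit if $\rho\ll\kappa^{5/4}$. When the least observable direction is unique, this condition is also necessary in almost every basis. We find the false limits that occur for larger $\rho$ (Theorem \ref{thgram} and Corollary \ref{cor}).
\item A suitable ensemble of $n\gg\rho^{-(1-1/s)}$ runs removes the restriction on $\rho$. When $\kappa=0$ and the least observable direction is unique, no smaller ensemble does so in every orientation (Theorem \ref{thens}).
\end{itemize}
The last exponent comes from the theory of irregularities of distribution on spheres \cite{beck,brandolini}.

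Section \ref{sec2} shows the difficulty in a simple case, and Section \ref{sec3} gives the definitions. The three theorems are proved in Sections \ref{sec4}--\ref{sec6}. Section \ref{sec7} verifies the layer structure for Burgers' equation and gives examples.

\section{Some issues caused by a moving front}
\label{sec2}
Suppose that a sensor records a unit jump whose arrival time depends on two parameters,
$$y(t,a)=H(t-1-a_1-2a_2),\qquad 0\le t\le 2,$$
where $H$ is the Heaviside function. A perturbation along $(2,-1)$ does not change the record, so the index is infinite. However, the central differences in the two coordinate directions are multiples of the indicator functions of $[1-\rho,1+\rho]$ and $[1-2\rho,1+2\rho]$. The empirical Gramian and its smallest eigenvalue are
$$G=\frac1{2\rho}\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad \smin=\frac{3-\sqrt5}{4\rho}.$$
The computed index $\smin^{-1/2}$ tends to zero. Two displacements of one jump have been counted as independent measurements.

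One might expect the error to disappear when the jump has width $\kappa$ and $\rho\ll\kappa$. This is not enough. The cubic term of a central difference quotient has height $\rho^2/\kappa^3$ on an interval of length $\kappa$, so its squared norm has order $\rho^4/\kappa^5$. We will show that this term does reach the smallest eigenvalue.

Mesh refinement does not reveal the error. For fixed $\rho$ and $\kappa$, the matrix $G$ depends on finitely many outputs. Every scheme whose outputs converge in $L^2$ therefore converges to the same $G$.

\section{Partial observability for outputs with layers}
\label{sec3}
Let the space for estimation $W$ be Euclidean of dimension $s$, with unit sphere $\Sph$. Denote by $y(a)=y(\cdot,a,\kappa)$ the output for the initial value $u_0+a$, $a\in W$, at viscosity $\kappa\ge0$. Laying the records of the sensors side by side, we regard $y(a)$ as an element of $Y=L^2(I)$, where $I$ is a finite union of disjoint compact intervals. The unobservability index of \cite{kxg} is $\rho/\epsilon$, where
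$$\epsilon=\inf_{|a|=\rho}\|y(a)-y(0)\|_Y .$$

Let $U$ be the distribution function of a probability density in the Schwartz class. Put $U_\kappa(z)=U(z/\kappa)$ and $U_0=H$.

\begin{definition}
\label{deflayer}
The output has $m$ layers if, for small $a$ and small $\kappa\ge0$,
\begin{equation}
\label{layer}
y(t,a,\kappa)=b_0(t,a,\kappa)+\sum_{r=1}^m b_r(t,a,\kappa)\,U_\kappa(\varphi_r(t,a,\kappa)),
\end{equation}
where all $b_r$ and $\varphi_r$ are smooth up to $\kappa=0$, and the following holds for disjoint compact intervals $I_1,\dots,I_m\subset I$. The function $b_r$ vanishes for $t\notin I_r$, and $\partial_t\varphi_r>0$ on $I_r$. At an interior point $t_r$ of $I_r$ we have $\varphi_r(t_r,0,0)=0$ and $J_r:=b_r(t_r,0,0)\ne0$.
\end{definition}

For $\kappa=0$ this describes a piecewise smooth record whose jump times depend smoothly on $a$. Let $\tau_r(a,\kappa)$ be the zero of $\varphi_r$ in $I_r$, which we call the arrival time. Define
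$$\ell_r=\nabla_a\tau_r(0,0),\qquad \beta_r=\partial_t\varphi_r(t_r,0,0).$$
The derivative of the inviscid output away from its jumps is the operator $A:W\to Y$ given by
$$(Aw)(t)=w\cdot\nabla_ab_0(t,0,0)+\sum_{r=1}^m w\cdot\nabla_ab_r(t,0,0)\,H(t-t_r).$$

\noindent{\bf Assumption}. In Sections \ref{sec4}--\ref{sec6} the output has $m$ layers, $1\le m<s$, and $\ell_1,\dots,\ell_m$ are linearly independent.

\medskip
We set
\begin{equation}
\label{lambda}
K=\{\ell_1,\dots,\ell_m\}^\perp,\qquad \lambda=\min_{w\in K\cap\Sph}\|Aw\|_Y^2 .
\end{equation}
A minimizer $w_*$ is called a least observable direction. We say that $\lambda$ is {\it simple} if $w_*$ is unique up to sign.

Unless stated otherwise, limits are taken along arbitrary sequences $(\rho,\kappa)\to(0,0)$ with $\rho>0$ and $\kappa\ge0$. The norm of $L^2(\R)$ is $\|\cdot\|$, and $\hat f(\xi)=\int e^{-i\xi z}f(z)\,dz$. The positive constants $c,C$ do not depend on $\rho$, $\kappa$ or the size of an ensemble.

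\section{The limit of the unobservability index}
\label{sec4}

\begin{theorem}
\label{thindex}
We have $\epsilon^2/\rho^2\to\lambda$, whatever the relative size of $\rho$ and $\kappa$.
\end{theorem}

This theorem and the next two rest on one lemma, which turns each layer into a translate of a fixed profile. Put
$$\psi_r(t)=\varphi_r(t,0,\kappa),\qquad g_r(a)=\psi_r(\tau_r(a,\kappa)).$$
The function $g_r$ is smooth in $(a,\kappa)$. It satisfies $g_r(0)=0$ and
$$p_r:=\nabla g_r(0)=\beta_r\ell_r+O(\kappa).$$

\begin{lemma}
\label{lemsplit}
For a signed measure $\nu$ on $\Sph$ of total variation at most $s$, define $w=\int\theta\,d\nu$ and
$$Q=\Big\|\frac1\rho\int (y(\rho\theta)-y(0))\,d\nu\Big\|_Y^2,\qquad
f_r(z)=\frac1\rho\int\big[U_\kappa(z-g_r(\rho\theta))-U_\kappa(z)\big]d\nu .$$
Then, uniformly in $\nu$,
\begin{equation}
\label{split}
Q=\|Aw\|_Y^2+(1+o(1))\sum_{r=1}^m\frac{J_r^2}{\beta_r}\|f_r\|^2+o(1).
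\end{equation}
If $Q$ stays bounded along a sequence, then $\ell_r\cdot w\to0$ for every $r$. In particular, $|w|\to1$ implies $\liminf Q\ge\lambda$.
\end{lemma}

{\it Proof}. The functions $\varphi_r(\cdot,a,\kappa)$ and $\psi_r-g_r(a)$ vanish at the same point. Their derivatives are bounded below and differ by $O(|a|)$. Hence their ratio is $1+O(|a|)$ on $I_r$. Since $|zU'(z)|\le C/(1+|z|)$, for $\kappa>0$ we get
$$|U_\kappa(\varphi_r)-U_\kappa(\psi_r-g_r(a))|\le \frac{C|a|}{1+|\psi_r-g_r(a)|/\kappa}.$$
The right side has norm $O(|a|\sqrt\kappa)$ in $L^2(I_r)$. For $\kappa=0$ the left side is zero. Also, $U_\kappa(\varphi_r)\to H(t-t_r)$ in $L^2(I_r)$ as $(a,\kappa)\to0$. Taylor's formula for $b_0,\dots,b_m$ now gives, in $Y$,
$$y(a)-y(0)=Aa+\sum_r B_r\big[U_\kappa(\cdot-g_r(a))-U_\kappa\big]+o(|a|),$$
where $(B_rf)(t)=b_r(t,0,\kappa)f(\psi_r(t))$. Thus $Q=\|Aw+\sum_rB_rf_r+o(1)\|_Y^2$.

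We have $g_r(\rho\theta)=O(\rho)$, and $U'$ decays rapidly. Therefore, for each $\delta>0$, $f_r\to0$ in both $L^1$ and $L^2$ of $\{|z|>\delta\}$. The substitution $z=\psi_r(t)$ gives
$$\|B_rf_r\|_Y^2=(J_r^2/\beta_r+o(1))\|f_r\|^2+o(1).$$
Since $Aw$ is a uniformly bounded function, $|\langle Aw,B_rf_r\rangle_Y|\le C\sqrt\delta\,\|f_r\|+o(1)$ for each $\delta$. The functions $B_rf_r$ have disjoint supports, and (\ref{split}) follows.

If $Q$ is bounded, so is $\|f_r\|$. Then $|\int f_r|\le C\sqrt\delta+o(1)$ for each $\delta$, so $\int f_r\to0$. On the other hand,
$$\int f_r\,dz=-\frac1\rho\int g_r(\rho\theta)\,d\nu=-\beta_r\,\ell_r\cdot w+o(1).$$
This proves the second assertion. The third follows from it and (\ref{split}). $\square$

\medskip
{\it Proof of Theorem \ref{thindex}}. Lemma \ref{lemsplit}, applied to unit point masses, gives $\liminf\epsilon^2/\rho^2\ge\lambda$.

Let $P_K$ be the orthogonal projection on $K$. The map $a\mapsto(g_1(a),\dots,g_m(a),P_Ka)$ has an invertible differential at $a=0$, $\kappa=0$. By the inverse function theorem with parameter $\kappa$, there is a curve
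$$a(\alpha)=\alpha w_*+O(\alpha^2+|\alpha|\kappa)$$
on which every $g_r$ vanishes. It meets the sphere of radius $\rho$ at a point $\rho\theta$ with $\theta\to w_*$. For the unit mass at $\theta$ all $f_r$ are zero, and (\ref{split}) gives $\limsup\epsilon^2/\rho^2\le\lambda$. $\square$

\section{The empirical Gramian and its range of validity}
\label{sec5}
Fix an orthonormal basis $e_1,\dots,e_s$ of $W$. The empirical Gramian is
$$G_{ik}=\frac1{4\rho^2}\big\langle y(\rho e_i)-y(-\rho e_i),\;y(\rho e_k)-y(-\rho e_k)\big\rangle_Y .$$
Its smallest eigenvalue $\smin$ is used in place of $\epsilon^2/\rho^2$. Let $\ell_{ri}$ and $w_i$ be the coordinates of $\ell_r$ and $w$. For $k\ge0$ and $j\ge1$ define
$$\omega_k=\frac{\rho^{4k}}{(\rho+\kappa)^{4k+1}},\qquad M_{rk}(w)=\sum_{i=1}^s\ell_{ri}^{\,2k+1}w_i,$$
$$K_j=\{w: M_{rk}(w)=0\mbox{ for all } r \mbox{ and all } k<j\},\qquad \lambda_j=\min_{w\in K_j\cap\Sph}\|Aw\|_Y^2,$$
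with $\lambda_j=\infty$ if $K_j=\{0\}$. Then $\omega_0\to\infty$, $K_1=K$, and $\lambda=\lambda_1\le\lambda_2\le\cdots$. Only the first of these numbers is in general independent of the basis. Finally, let
$$\gamma_j=\frac{\operatorname{dist}_{L^2}\big(U^{(2j+1)},\ \operatorname{span}\{U',U''',\dots,U^{(2j-1)}\}\big)^2}{((2j+1)!)^2}.$$
The Fourier transform shows that the derivatives of $U'$ are independent, so $\gamma_j>0$.

\begin{theorem}
\label{thgram}
Let $j\ge1$.

(i) If $\omega_{j-1}\to\infty$, then $\liminf\smin\ge\lambda_j$.

(ii) Suppose that $mj<s$ and that the forms $M_{rk}$, $1\le r\le m$, $0\le k<j$, are independent. If $\omega_{j-1}\to\infty$ and $\omega_j\to\omega\in[0,\infty)$, then
\begin{equation}
\label{cross}
\smin\to\min_{w\in K_j\cap\Sph}\Big\{\|Aw\|_Y^2+\omega\gamma_j\sum_{r=1}^mJ_r^2\beta_r^{4j+1}M_{rj}(w)^2\Big\}.
\end{equation}

(iii) If $\kappa/\rho\to0$, then
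\begin{equation}
\label{brown}
\rho\,G_{ik}\to\frac12\sum_{r=1}^mJ_r^2\sgn(\ell_{ri}\ell_{rk})\min(|\ell_{ri}|,|\ell_{rk}|).
\end{equation}
This matrix is positive definite if $|\ell_{11}|,\dots,|\ell_{1s}|$ are distinct and nonzero.
\end{theorem}

{\it Proof}. For $w\in\Sph$ apply Lemma \ref{lemsplit} with $\nu=\frac12\sum_i w_i(\delta_{e_i}-\delta_{-e_i})$, so that $Q=w^TGw$. We first estimate $\|f_r\|$, omitting the index $r$. Write $g(\pm\rho e_i)=d_i\pm\rho q_i$. Then $d_i=O(\rho^2)$, $q_i\to\beta\ell_i$, and
\begin{equation}
\label{fourier}
\hat f(\xi)=-\widehat{U'}(\kappa\xi)\sum_{k=1}^s w_k\,e^{-id_k\xi}\,\frac{\sin(\rho q_k\xi)}{\rho\xi}.
\end{equation}
Let $\tilde f$ be the function obtained by setting all $d_k=0$. By Plancherel's theorem,
\begin{equation}
\label{center}
\|f-\tilde f\|^2\le C\int|\widehat{U'}(\kappa\xi)|^2\min(1,\rho^4\xi^2)\min(1,\rho^{-2}\xi^{-2})\,d\xi\le C\min(1,\rho^4/\kappa^3).
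\end{equation}

Put $N_k=\sum_iw_iq_i^{2k+1}$, so that $N_k=\beta^{2k+1}M_k(w)+o(1)$. Put also
$$\eta=\frac{\rho}{\rho+\kappa},\qquad R(x)=\frac1\eta\sum_iw_i\sin(\eta q_ix).$$
Choose $\delta>0$ such that $|\widehat{U'}|\ge\frac12$ on $[-\delta,\delta]$. The substitution $\xi=x/(\rho+\kappa)$ gives
$$\|\tilde f\|^2\ge\frac{c}{\rho+\kappa}\int_{-\delta}^{\delta}R(x)^2dx .$$
The function $R$ solves $\prod_i(\partial_x^2+\eta^2q_i^2)R=0$, a monic linear equation whose coefficients stay in a compact set. No solution with Cauchy data of norm one vanishes identically on $[-\delta,\delta]$. By compactness and homogeneity, for each $k$ the last integral is at least $c\,|R^{(2k+1)}(0)|^2=c\,\eta^{4k}N_k^2$. Hence
\begin{equation}
\label{moments}
\|\tilde f\|^2\ge c\,\omega_kN_k^2,
\end{equation}
where $c$ depends on $k$.

(i) Take a subsequence along which $\smin$ is bounded and the corresponding unit eigenvectors converge to $w_\infty$. By (\ref{split}) and (\ref{center}), every $\|\tilde f_r\|$ is bounded. For $k<j$ we have $\omega_k\ge\omega_{j-1}\to\infty$, so (\ref{moments}) gives $w_\infty\in K_j$. The assertion follows from (\ref{split}).

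(ii) Since $\omega_j$ is bounded, $\rho/\kappa\to0$. Thus $\|f-\tilde f\|\to0$ and $\rho^{4j}/\kappa^{4j+1}\to\omega$. Expanding the sines in (\ref{fourier}), we obtain
$$\tilde f(z)=-\sum_{k=0}^j\frac{\rho^{2k}}{\kappa^{2k+1}}\,\frac{N_k}{(2k+1)!}\,U^{(2k+1)}(z/\kappa)+\mbox{remainder}.$$
The squared norm of the remainder is $O(\rho^{4j+4}/\kappa^{4j+5})=o(1)$. By the definition of $\gamma_j$, the squared norm of the sum is at least $\gamma_jN_j^2\rho^{4j}/\kappa^{4j+1}$. Equality holds when
\begin{equation}
\label{optimal}
N_k=\alpha_k(\rho/\kappa)^{2(j-k)}N_j\qquad(0\le k<j),
\end{equation}
where the constants $\alpha_k$ come from projecting $U^{(2j+1)}$ on the lower odd derivatives.

The inequality, with (\ref{split}) and the proof of (i), gives the lower bound in (\ref{cross}). For the upper bound, impose (\ref{optimal}) for every $r$. These are $mj$ homogeneous linear equations for $w$. They converge to nonzero multiples of the independent equations that define $K_j$. Every unit vector of $K_j$ is therefore a limit of unit solutions. Inserting these solutions in (\ref{split}) gives the upper bound.

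(iii) By (\ref{fourier}), (\ref{center}) and dominated convergence,
$$\rho\|f_r\|^2\to\frac1{2\pi}\int\Big(\sum_iw_i\frac{\sin(\beta_r\ell_{ri}x)}{x}\Big)^2dx .$$
Since $\int x^{-2}\sin(ax)\sin(bx)\,dx=\pi\sgn(ab)\min(|a|,|b|)$, formula (\ref{brown}) follows from (\ref{split}) and polarization. Sines with distinct positive frequencies are independent, which gives the positive definiteness. $\square$

\begin{corollary}
\label{cor}
In every orthonormal basis, $\rho=o(\kappa^{5/4})$ implies $\smin\to\lambda$. If $\lambda_2>\lambda$, the converse holds. If $\lambda$ is simple, then $\lambda_2>\lambda$ for almost every orthonormal basis.
\end{corollary}

{\it Proof}. The condition $\rho=o(\kappa^{5/4})$ is equivalent to $\omega_1\to0$. So the first assertion is (ii) with $j=1$ and $\omega=0$.

If the condition fails, then $\omega_1\to\omega\in(0,\infty]$ along a subsequence. When $\omega=\infty$, (i) gives $\liminf\smin\ge\lambda_2$. When $\omega<\infty$, the limit (\ref{cross}) can equal $\lambda$ only if a minimizer of (\ref{lambda}) lies in $K_2$. This proves the converse.

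If $\lambda$ is simple, then $\lambda_2>\lambda$ as soon as
$$M_{11}(w_*)=\sum_i(\ell_1\cdot e_i)^3(w_*\cdot e_i)\ne0 .$$
This is a polynomial on the orthogonal group, unchanged by $e_1\mapsto-e_1$. It is nonzero when $e_1,e_2$ are obtained by rotating $\ell_1/|\ell_1|$ and $w_*$ through $\pi/8$ in their plane. Its zero set therefore has measure zero in both components of the group. $\square$

\medskip
\noindent{\bf Remark}. By (i), any limiting error makes the system look more observable than it is. In almost every basis the numbers $|\ell_{1i}|$ are distinct and nonzero, and the Vandermonde determinant shows that $M_{10},\dots,M_{1,s-1}$ are independent. For one layer, Theorem \ref{thgram} then gives a sequence of plateaus,
$$\smin\to\lambda_j\quad\mbox{if}\quad \kappa^{1+\frac1{4j-4}}\ll\rho\ll\kappa^{1+\frac1{4j}},\qquad 2\le j\le s-1 .$$
Thus a computed value that is insensitive to $\rho$ need not be correct. For any $m$, such a basis has $K_s=\{0\}$, so $\smin\to\infty$ when $\rho\gg\kappa^{1+1/(4s-4)}$. Each term of (\ref{brown}) is, up to signs and a factor, the covariance of Brownian motion at the times $|\ell_{ri}|$.

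\medskip
\noindent{\bf Remark}. Knowledge of the arrival times removes the problem. Suppose that $s-m$ basis vectors span $\{p_1,\dots,p_m\}^\perp$. For these vectors $g_r(\rho e_i)-g_r(-\rho e_i)=O(\rho^3)$. Since $\|U_\kappa(\cdot-d)-U_\kappa\|^2\le|d|$, we have $\|f_r\|^2=O(\rho)$ for unit vectors $w$ in their span. Lemma \ref{lemsplit} then gives $\smin\to\lambda$ at all relative rates. The next section treats perturbations chosen without such knowledge.

\section{The consistency of an ensemble Gramian}
\label{sec6}
An {\it ensemble of size $n$} is a probability measure $\mu$ on $\Sph$ that is invariant under $\theta\mapsto-\theta$ and has at most $2n$ points in its support. Define
$$D_\mu w=\frac s\rho\int(\theta\cdot w)\,y(\rho\theta)\,d\mu(\theta),\qquad G_\mu=D_\mu^*D_\mu .$$
A sequence of ensembles is {\it admissible} if $s\int\theta\theta^Td\mu$ tends to the identity. When this matrix equals the identity, $D_\mu$ is the slope of the least squares fit to the runs. Such linearizations are familiar in derivative-free optimization \cite{flaxman} and ensemble data assimilation \cite{raanes}. Equal weights at $\pm e_1,\dots,\pm e_s$ give $G_\mu=G$. We write $O\mu$ for the image of $\mu$ under an orthogonal map $O$.

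\begin{theorem}
\label{thens}
(i) There is an admissible sequence of ensembles $\mu_n$ of size $n$, depending only on $s$, with the following property. If $(\rho,\kappa)\to(0,0)$ and $n\rho^{1-1/s}\to\infty$, then $\mu=\mu_n$ satisfies
\begin{equation}
\label{unif}
\sup_O|\smin(G_{O\mu})-\lambda|\to0 .
\end{equation}

(ii) Let $\kappa=0$ and let $\lambda$ be simple. If an admissible sequence of ensembles of sizes $n$ satisfies (\ref{unif}) as $\rho\to0$, then $n\rho^{1-1/s}\to\infty$.
\end{theorem}

Two geometric lemmas are needed. Let $\bar\mu$ be the uniform probability measure on $\Sph$. For $v\in\Sph$ define $F_{\mu,v}:W\to L^2(-1,1)$ by
$$(F_{\mu,v}w)(z)=\int(\theta\cdot w)\,H(z-v\cdot\theta)\,d\mu(\theta).$$
For symmetric $\mu$ the right side vanishes when $|z|>1$. Reflection in the hyperplane $w^\perp$ shows that $F_{\bar\mu,v}w=0$ if $w\perp v$. The first lemma uses jittered sampling, as in \cite{beck,brandolini}, but it requires a bound in every direction with no logarithmic loss.

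\begin{lemma}
\label{lemupper}
There are ensembles $\mu_n$ of size $n$, converging weakly to $\bar\mu$, such that $\|F_{\mu_n,v}w\|^2\le Cn^{-s/(s-1)}$ for all orthonormal pairs $(v,w)$.
\end{lemma}

{\it Proof}. We may assume that $n$ is large. Divide $\Sph$ into $n$ cells of measure $1/n$ and diameter at most $\delta=Cn^{-1/(s-1)}$ \cite{leopardi}. Choose independent uniform points $\theta_k$, one in each cell. Let $\mu'$ be their empirical measure and $\mu_n$ its symmetrization. Weak convergence follows from $\delta\to0$. Replacing each $\theta_k$ by $-\theta_k$ amounts to replacing $(v,w)$ by $(-v,-w)$. So it suffices to bound $Z(v,w)=\|F_{\mu',v}w\|_{L^2(-1,1)}$ for all orthonormal pairs.

Fix a pair. Since $F_{\bar\mu,v}w=0$, we have $F_{\mu',v}w=\sum_kX_k$, where $X_k$ is $n^{-1}(\theta_k\cdot w)H(\cdot-v\cdot\theta_k)$ minus its mean. Let $T_k$ be the smallest closed interval containing $v\cdot\theta$ for all $\theta$ in cell $k$. Its length is at most $\delta$, and $|X_k|\le(\delta+{\bf 1}_{T_k})/n$ pointwise. Therefore
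$$\|X_k\|\le b:=C\sqrt\delta/n,\qquad \mathbb{E}Z\le C\sqrt{\delta/n}.$$
A point $z$ belongs to at most $n\bar\mu\{|v\cdot\theta-z|\le\delta\}\le Cn\sqrt\delta$ of the intervals $T_k$. Hence
$$V:=\sup_{\|h\|\le1}\sum_k\mathbb{E}\langle h,X_k\rangle^2\le \sup_{\|h\|\le1}\frac C{n^2}\sum_k\Big(\delta^2+\delta\int_{T_k}h^2\Big)\le\frac{C\delta^{3/2}}n .$$

For independent centered vectors with these bounds, Talagrand's inequality, in the form given in \cite{massart}, states that
$$\mathbb{P}\big\{Z>C(\mathbb{E}Z+\sqrt{Vx}+bx)\big\}\le e^{-x}\qquad(x>0).$$
Take $x=\delta^{-1/2}$. Since $n\delta\ge c$, we get $Z\le C\sqrt{\delta/n}$ outside an event of probability $\exp(-\delta^{-1/2})$. With positive probability, this bound holds at all points of an $n^{-2}$-net of orthonormal pairs, because the net has polynomial size. The function $Z(v,w)$ is H\"older continuous with exponent $1/2$ and an absolute constant, so the bound extends to all pairs. Finally, $\delta/n=Cn^{-s/(s-1)}$. $\square$

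\medskip
Let $\mu^{(j)}$ be the component of $\mu$ in the spherical harmonics of degree $j$, and put
$$E(\mu)=\sum_{j\ge1}j^{-s}\|\mu^{(j)}\|^2_{L^2(\bar\mu)} .$$
This quantity is invariant under orthogonal maps. It is comparable to the squared norm of $\mu-\bar\mu$ in the dual of the Sobolev space $H^{s/2}(\Sph)$. For probability measures, $E(\mu)\to0$ implies $\mu\to\bar\mu$ weakly.

On a compact manifold of dimension $d$, every quadrature rule with $N$ nodes has worst-case error at least $cN^{-\alpha/d}$ on the unit ball of $H^\alpha$, $\alpha>d/2$ \cite[result (4) of the Introduction]{brandolini}. With $d=s-1$ and $\alpha=s/2$, every ensemble of size $n$ therefore satisfies
\begin{equation}
\label{quadr}
E(\mu)\ge c\,n^{-s/(s-1)} .
\end{equation}

An eigenvector of $G_\mu$ can tilt slightly to cancel part of the quadrature error. The second lemma shows that it cannot cancel most of it in all orientations.

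\begin{lemma}
\label{lemlower}
There are $\eta_0>0$ and $C$, depending only on $s$, with the following property. Let $\mu$ be an ensemble and $\Gamma\ge0$. Suppose that for each orthonormal pair $(v,w)$ there is $w'$ with $|w'-w|\le\eta_0$ and $\|F_{\mu,v}w'\|\le\Gamma$. Then $E(\mu)\le C\Gamma^2$.
\end{lemma}

{\it Proof}. The function
$$\Psi(v,z)=\int(z-v\cdot\theta)_+\,d(\mu-\bar\mu)(\theta)$$
is Lipschitz and vanishes for $|z|\ge1$. Differentiation gives, almost everywhere,
\begin{equation}
\label{potential}
F_{\mu,v}w=-w\cdot\nabla_v\Psi\quad(w\perp v),\qquad F_{\mu,v}v=F_0+z\,\partial_z\Psi-\Psi .
\end{equation}
Here $F_0=F_{\bar\mu,v}v=-c(1-z^2)^{(s-1)/2}$ does not depend on $v$.

Let $\varpi(x)=c(1-x^2)^{(s-3)/2}$ be the density of $v\cdot\theta$ under $\bar\mu$. Let $P_j$ be its orthogonal polynomials, normalized by $P_j(1)=1$. By symmetry $\mu^{(1)}=0$, and the Funk--Hecke formula gives
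$$\Psi(v,z)=\sum_{j\ge2}\mu^{(j)}(v)\,\phi_j(z),\qquad \phi_j(z)=\int_{-1}^1(z-x)_+P_j(x)\varpi(x)\,dx .$$
Each $\phi_j$ is supported in $[-1,1]$, and $\phi_j''=P_j\varpi$. We use two classical identities for the Bessel functions $\mathcal J_k$ \cite[\S3.32, \S13.41]{watson}:
$$|\widehat{P_j\varpi}(\xi)|=C_s\,\xi^{1-s/2}|\mathcal J_{j+s/2-1}(\xi)|\qquad(\xi>0),$$
$$\int_0^\infty\xi^{-\alpha}\mathcal J_k(\xi)^2d\xi=C_\alpha\frac{\mathbf\Gamma(k+\frac{1-\alpha}2)}{\mathbf\Gamma(k+\frac{1+\alpha}2)}\qquad(0<\alpha<2k+1),$$
where $\mathbf\Gamma$ is Euler's gamma function. Taking $\alpha=s+2$ and $\alpha=s$, we find
\begin{equation}
\label{sizes}
\|\phi_j\|^2\asymp j^{-s-2},\qquad\|\phi_j'\|^2\asymp j^{-s}\qquad(j\ge2).
\end{equation}
In particular $E(\mu)<\infty$, since $\partial_z\Psi$ is bounded.

Let $\Pi$ be the orthogonal projection of $L^2(-1,1)$ on $F_0^\perp$. No $\phi_j$ is a multiple of $F_0$, because $\phi_j=O((1+z)^{(s+1)/2})$ near $z=-1$. Two integrations by parts show that $\phi_j$ is orthogonal to all polynomials of degree less than $j-2$. So $\phi_j/\|\phi_j\|\to0$ weakly. These two facts give $\|\Pi\phi_j\|\ge c\|\phi_j\|$ for all $j\ge2$.

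Let $h_1(v)$ be the operator norm of $\Pi F_{\mu,v}$ on $v^\perp$, and let $h_2(v)=\|\Pi F_{\mu,v}v\|$. By (\ref{potential}), (\ref{sizes}) and Parseval's identity,
\begin{align*}
(s-1)\int h_1^2\,d\bar\mu&\ge\sum_{j\ge2} j(j+s-2)\|\mu^{(j)}\|_{L^2(\bar\mu)}^2\|\Pi\phi_j\|^2\ge cE(\mu),\\
\int h_2^2\,d\bar\mu&\le\sum_{j\ge2}\|\mu^{(j)}\|_{L^2(\bar\mu)}^2\|z\phi_j'-\phi_j\|^2\le CE(\mu).
\end{align*}
The hypothesis gives $h_1\le\Gamma+\eta_0(h_1+h_2)$. For $\eta_0\le\frac12$ it follows that $E(\mu)\le C\Gamma^2+C\eta_0^2E(\mu)$. The last term is absorbed when $\eta_0$ is small. $\square$

\medskip
{\it Proof of Theorem \ref{thens}}. For an admissible sequence and $w\in\Sph$, apply Lemma \ref{lemsplit} with $d\nu=s(\theta\cdot w)\,d\mu$. Then $\nu$ has total mass zero, $\int\theta\,d\nu=w+o(1)$, and $Q=w^TG_\mu w$. In particular, $\liminf\smin(G_\mu)\ge\lambda$.

Let $\tilde f_r$ be obtained from $f_r$ by replacing $g_r(\rho\theta)$ with $\rho\,p_r\cdot\theta$, and put $v_r=p_r/|p_r|$. We have $U_\kappa=U_\kappa'*H$, and convolution with the probability measure $U_\kappa'$ is a contraction of $L^2$. Hence
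\begin{equation}
\label{linear}
\|\tilde f_r\|^2\le\frac{s^2|p_r|}{\rho}\|F_{\mu,v_r}w\|^2,\quad\mbox{with equality if }\kappa=0 .
\end{equation}
Since $|g_r(\rho\theta)-\rho\,p_r\cdot\theta|\le C_1\rho^2$, the same contraction gives
\begin{align}
\|f_r-\tilde f_r\|^2&\le\frac{s^2}{\rho^2}\int\mu\{\theta:|z-\rho\,p_r\cdot\theta|\le C_1\rho^2\}^2\,dz\nonumber\\
&\le 2C_1s^2\,(\mu\times\mu)\{|p_r\cdot(\theta-\theta')|\le2C_1\rho\}.\label{curv}
\end{align}
The right side is always bounded. It tends to zero if $\mu\to\bar\mu$ weakly. Indeed, for each $\delta>0$ the set in (\ref{curv}) eventually lies in the closed set $\{|\ell_r\cdot(\theta-\theta')|\le\delta\}$, whose measure under $\bar\mu\times\bar\mu$ tends to zero with $\delta$.

(i) Let $\mu=O\mu_n$, where $\mu_n$ comes from Lemma \ref{lemupper} and $O$ varies arbitrarily along the sequence. These ensembles converge weakly to $\bar\mu$, so they are admissible. They also satisfy the bound of Lemma \ref{lemupper}. Choose unit vectors $w\perp p_1,\dots,p_m$ with $w\to w_*$. By (\ref{linear}) and (\ref{curv}),
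$$\|f_r\|^2\le C\rho^{-1}n^{-s/(s-1)}+o(1)\to0 .$$
Now (\ref{split}) gives $w^TG_\mu w\to\lambda$. Together with the lower bound, this proves (\ref{unif}).

(ii) Let $w_O$ be a unit eigenvector of $G_{O\mu}$ for its smallest eigenvalue. Since $\lambda$ is simple, (\ref{unif}) and Lemma \ref{lemsplit} show that, after a choice of sign, $w_O\to w_*$ and the corresponding $\|f_1\|\to0$, both uniformly in $O$. Here $v_1=\ell_1/|\ell_1|$ because $\kappa=0$. Put
$$\Gamma=\sup_O\|F_{O\mu,v_1}w_O\|=\sup_O\|F_{\mu,O^Tv_1}O^Tw_O\| .$$
As $O$ varies, $(O^Tv_1,O^Tw_*)$ runs through all orthonormal pairs. So Lemma \ref{lemlower} eventually applies and gives $E(\mu)\le C\Gamma^2$.

By (\ref{linear}) and the boundedness of (\ref{curv}), $\Gamma^2=O(\rho)$. Therefore $E(O\mu)=E(\mu)\to0$, and $O\mu\to\bar\mu$ weakly for every choice of $O$ along the sequence. It follows that (\ref{curv}) tends to zero uniformly in $O$. Using (\ref{linear}) again, we obtain $\Gamma^2=o(\rho)$. By (\ref{quadr}), $n^{-s/(s-1)}=o(\rho)$, which is the assertion. $\square$

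\section{Examples}
\label{sec7}
Consider Burgers' equation
$$u_t+uu_x=\kappa u_{xx},\qquad u(0,t)=u(L,t)=0,\qquad u(\cdot,0)=u_0+a,$$
for $0\le t\le T$. We assume that $u_0$ and the elements of $W$ are smooth on $[0,L]$ and vanish at both ends. For $\kappa=0$ we take the vanishing viscosity solution. For a sensor at $x\in(0,L)$ define
$$\Theta(\xi;t,a)=\tfrac12(x-\xi)^2+t\int_0^\xi(u_0+a).$$
We call the sensor {\it regular} if the following holds for $a=0$ and all $t\in[0,T]$. The minimizers of $\Theta$ on $[0,L]$ are nondegenerate. There is only one, except at finitely many times $t_r\in(0,T)$. At these times there are two, $\xi_r^-$ and $\xi_r^+$, and the values $u_r^\pm=u_0(\xi_r^\pm)$ satisfy $|u_r^+|>|u_r^-|$. In other words, shocks do not form, merge or stop exactly at the sensor.

\begin{theorem}
\label{thburgers}
Almost every sensor location is regular. The output of finitely many regular sensors satisfies Definition \ref{deflayer}, with one layer for each crossing, $U(z)=1/(1+e^{-z})$, and
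$$J_r=u_r^+-u_r^-,\qquad\beta_r=\frac{(u_r^+)^2-(u_r^-)^2}4,\qquad \ell_r\cdot w=\frac1{2\beta_r}\int_{\xi_r^-}^{\xi_r^+}w .$$
If $\xi(t)$ is the minimizer for a sensor, then $(Aw)(t)=w(\xi(t))/(1+tu_0'(\xi(t)))$ on its record.
\end{theorem}

{\it Proof}. Extend $u_0+a$ to an odd function of period $2L$. The Cole--Hopf formula \cite{hopf} gives
\begin{equation}
\label{hopf}
u(x,t)=\frac{\int_\R(u_0+a)(\xi)\,e^{-\Theta/h}d\xi}{\int_\R e^{-\Theta/h}d\xi},\qquad h=2\kappa t .
\end{equation}
The primitive of $u_0+a$ is even about every multiple of $L$. Folding an exterior point $\xi$ into $[0,L]$ therefore decreases $\Theta$. The end points are not critical, so all minimizers on $\R$ lie in $(0,L)$, where the data are smooth.

Let $x$ be regular, and work near a point $(t,a)=(t_0,0)$. Each minimizer continues to a smooth branch of local minima, with value $\Theta^*(t,a)$. Localize the two integrals in (\ref{hopf}) near this branch with a smooth cutoff. By the Morse lemma with parameters, each localized integral has the form
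$$h^{1/2}e^{-\Theta^*/h}\int h^{-1/2}e^{-\zeta^2/h}\,k(\zeta,t,a)\,d\zeta,$$
where $k$ is smooth and has compact support in $\zeta$. The last integral is a value of a solution of the heat equation with smooth data. It is therefore smooth in $(t,a,h)$ up to $h=0$. It is positive for the denominator, and at $h=0$ the ratio of the two integrals is the value of $u_0+a$ at the minimizer.

Away from the minimizers, $\Theta$ exceeds each $\Theta^*$ by a positive constant and grows quadratically. That part of either integral, divided by $h^{1/2}e^{-\Theta^*/h}$, is smooth and flat at $h=0$. We add it to the contribution of one minimizer.

If there is one minimizer, it follows that $u(x,t)$ is smooth in $(t,a,\kappa)$ up to $\kappa=0$. This includes $t_0=0$. Differentiating $u=(u_0+a)(x-tu)$ at $\kappa=0$ gives the formula for $A$.

If $t_0=t_r$, write the denominator as $Z^-+Z^+$ and the numerator as $u^-Z^-+u^+Z^+$. The functions $u^\pm(t,a,\kappa)$ are smooth, and
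$$u=u^-+(u^+-u^-)\,U_\kappa(\varphi_r),\qquad \varphi_r=\kappa\log\frac{Z^+}{Z^-}=\frac{S^--S^+}2+\kappa\cdot(\mbox{smooth}),$$
where $S^\pm$ are the two local minimum values of $\Theta/t$. At $(t_r,0)$ we have $\partial_tS^\pm=-(u_r^\pm)^2/2$ and $w\cdot\nabla_aS^\pm=\int_0^{\xi_r^\pm}w$. This gives $\beta_r$ and $\ell_r$. Take $b_r=\chi_r(t)(u^+-u^-)$, where $\chi_r$ is a cutoff of small support equal to one near $t_r$. In this representation $\varphi_r$ stays away from zero where $\chi_r\ne1$, provided that $a$ and $\kappa$ are small. So the remainder $b_0$ in (\ref{layer}) is smooth.

It remains to prove the first assertion. At a degenerate minimizer the first three derivatives of $\Theta$ vanish. Then $tu_0'(\xi)=-1$ and $u_0''(\xi)=0$, so $x$ is a critical value of $\xi-u_0(\xi)/u_0'(\xi)$. These $x$ form a null set by Sard's theorem.

At any other point $(x,t)$ with $t>0$ there are finitely many minimizers. The corresponding branches $S_i(x,t)$ have gradients $(u_i,-u_i^2/2)$, where the $u_i=(x-\xi_i)/t$ are distinct. Three points of a parabola are not collinear. Hence points with three or more minimizers are isolated. Points with two lie on countably many smooth curves $x=X(t)$, with $X'=(u_1+u_2)/2$. Discard the positions of the isolated points, the values $X(T)$, and the critical values of the functions $X$. This is again a null set. For each remaining $x$ the crossings are transversal, and hence finite in number by compactness. So $x$ is regular. $\square$

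\medskip
Thus $K$ consists of the perturbations with zero mass on each interval that a shock has absorbed when it reaches a sensor. For this profile $\|U'\|^2=\frac16$, $\|U''\|^2=\frac1{30}$ and $\|U'''\|^2=\frac1{42}$. The constant at the first threshold in (\ref{cross}) is therefore $\gamma_1=\frac1{36}(\frac1{42}-\frac1{150})=\frac1{2100}$.

\medskip
\noindent{\bf Example 1}. We use the domain, sensor locations and space for estimation of \cite[Example 2]{kxg}. So $L=2\pi$, $T=5$, the sensors are at $\pi/2,\pi,3\pi/2$, and
$$W=\operatorname{span}\{1-\cos x,\ \sin x,\ 1-\cos2x,\ \sin2x\}$$
with the $L^2$ norm. We choose the nominal initial value $u_0=1-\cos2x$. Up to a constant,
$$\Theta=\tfrac12(\xi-X)^2-\tfrac t2\sin2\xi,\qquad X=x-t\le\tfrac{3\pi}2 .$$

A minimizer is at least as close to $X$ as both $\pi/4$ and $5\pi/4$ are. If $X\le\pi/4$, it lies in $[0,\pi/4]$, where $\Theta''>0$. If $\pi/4<X<3\pi/4$, reflection about $3\pi/4$ shows that it lies in $[\pi/4,3\pi/4]$. There $\Theta'$ is concave and passes from a negative to a positive value, so it has one simple zero. The cases $X>3\pi/4$ follow by reflection and translation. Thus the minimizer is unique and nondegenerate unless $X=3\pi/4$.

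The exception occurs at $t_1=\pi/4$ for the second sensor and at $t_2=3\pi/4$ for the third. Since $t_r>1/2$, there are then two nondegenerate minimizers $\xi_r^\pm=3\pi/4\mp\zeta_r$, where $\zeta_r=t_r\sin2\zeta_r$ and $0<\zeta_r<\pi/2$. We have $u_r^\pm=1\pm\zeta_r/t_r$, so all three sensors are regular.

Between $\xi_r^+$ and $\xi_r^-$, the mean values of $1-\cos2x$ and $\sin2x$ are $1$ and $-1/(2t_r)$. Hence $\ell_1$ and $\ell_2$ are independent, and our assumption holds with $m=2$ and $s=4$. For the first sensor $\xi(t)$ sweeps an interval. Since the elements of $W$ are analytic, $A$ is injective and $\lambda>0$.

The determinant of the four forms $M_{10},M_{11},M_{20},M_{21}$ is a polynomial in the basis, and reversing a basis vector changes only its sign. Choose a basis in which $\ell_1=c(\cos\frac\pi8,\sin\frac\pi8,0,0)$ and $\ell_2=(*,*,c'\cos\frac\pi8,c'\sin\frac\pi8)$, with $cc'\neq0$. The determinant is then block triangular and nonzero. So $K_2=\{0\}$ in almost every basis. In such a basis,
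$$\frac\rho\epsilon\to\lambda^{-1/2}\in(0,\infty)\ \mbox{ at all rates},\qquad
\smin^{-1/2}\to\begin{cases}\lambda^{-1/2}&\mbox{if }\rho\ll\kappa^{5/4},\\ 0&\mbox{if }\rho\gg\kappa^{5/4}.\end{cases}$$
$\square$

\medskip
\noindent{\bf Example 2}. Keep $u_0$, $L$ and $T$, take $\kappa=0$, and use only the sensor at $\pi$. The minimizer is $\pi$ for $t<\pi/4$. At $t=\pi/4$ it jumps to $\pi/2$, and then it decreases. Let $W$ be spanned by two independent smooth functions with compact support in $(\pi/2,\pi)$, not both of mean zero. Then $m=1$ and $\ell_1\ne0$.

A perturbation of mean zero changes $\Theta$ only on a compact set where $\Theta$ exceeds its minimum by a fixed positive amount. If the perturbation is small, the output is unchanged. Thus $\epsilon=0$ for all small $\rho$, and the index is infinite. Nevertheless, by (\ref{brown}), the empirical Gramian in almost every basis reports an index of order $\sqrt\rho$.

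Now add to $W$ any $s-2$ independent smooth functions supported in $(\xi(T),\pi/2)$. The operator $A$ is injective on their span and vanishes on the two original functions. So $\lambda=0$ is simple, and both parts of Theorem \ref{thens} apply to Burgers' equation in every dimension $s\ge2$. $\square$

\section{Conclusions}
Under the assumption of Section \ref{sec3}, the unobservability index behaves well in the presence of shocks. Each crossing imposes one linear constraint, and the limit does not depend on the relative size of $\rho$ and $\kappa$. The empirical Gramian imposes further constraints that come from the basis and not from the sensors. When the least observable direction is unique, the threshold for this error in almost every basis is $\rho\sim\kappa^{5/4}$. Consistency is recovered by a smaller step, by a basis adapted to the arrival times, or by a suitable ensemble of $n\gg\rho^{-(1-1/s)}$ runs.

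These results are asymptotic and concern continuous records in $L^2$. They do not contradict the values reported in \cite{kxg}, which were computed from sampled records at fixed parameters. We have verified the layer structure for Burgers' equation. For the shallow water equations it remains a hypothesis.

\end{document}
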